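# The Price of Local Visibility in Information Gathering

Claude

*Autonomous unpublished manuscript*

## Abstract

How much harder is it to gather information in a network without a map? In the model of Singla, Horvitz, Kohli, White and Krause (2015), a policy grows a connected set of nodes. It sees the values of nodes within $l$ hops and the neighbor lists of nodes within $d$ hops. We compare such a policy, network by network, with the best policy that knows the network but not the values. For $l\le d<2l$ and large $n$, we show that the optimal ratio on $n$-node networks is

$$\Theta\Big(\frac{l}{d-l+1}\,\log n\Big),$$

with absolute constants. Both ends of this range are sharp thresholds: for fixed radii, the ratio is linear in $n$ when $d<l$ and bounded when $d\ge 2l$. The upper bound holds for every utility function. For $d=l$ the lower bound already holds on networks of size polynomial in $l$. Thus the logarithmic guarantees known for one-hop visibility do not extend uniformly to larger radii.

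## 1 Introduction

The participants in Milgram's letter-forwarding experiment [Milgram, 1967] had no map of the network they were searching. Neither does an employee looking for an expert among colleagues of colleagues. On an online platform, this ignorance is partly a design decision. The platform chooses how far away a profile can be inspected, and how far away a contact list can be read. *How much do these two choices cost the searcher?*

**Information gathering.** Singla et al. [2015] model the search as growing a connected set until a submodular utility reaches a quota. They observe that the optimum is a policy rather than a set. Their guarantees for general networks, however, are stated in terms of the size $\gamma^c_G$ of a smallest connected dominating set. This can be far above the cost of the best policy. On a star whose legs have length two, $\gamma^c_G\approx n/2$, yet a searcher at the center who sees two hops reaches any expert with three nodes.

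**Local visibility.** Their model has two radii, $l=l_{val}$ for values and $d=l_{deg}$ for links. They analyze $l=1$ with $d\in\{1,2\}$, and their bounds do not show how the two radii interact. We determine this interaction. Our benchmark is the best policy that has the same view of values and is also given the whole network. We call the best achievable ratio to this benchmark the *price of local visibility*.

### 1.1 Overview of our approach

The price passes through three regimes.

| Link visibility | Price of local visibility, for large $n$ |
|---|---|
| $d<l$ | $\Omega\big(n/(d+1)^2\big)$, and at most $n$ |
| $l\le d<2l$ | $\Theta\big(\frac{l}{d-l+1}\log n\big)$ |
| $d\ge 2l$ | $O\big(\frac{d}{d-2l+1}\big)$, independent of $n$ |

In the middle regime, what matters is the *margin* $g=d-l+1$. Equal radii cost $\Theta(l\log n)$. Showing links a fraction $\varepsilon$ farther than values reduces this to $\Theta(\varepsilon^{-1}\log n)$. Our contributions are:

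- An algorithm, MapExp, that maps every network at the stated cost. It learns to imitate the best informed policy, although that policy's routes run through regions it has not yet seen.
- A matching lower bound for small margins. It shows that the price can be $n^{\Omega(1)}$ even when links are visible as far as values.
- A proof that $d=2l$ is exactly the point at which the price stops depending on the size of the network.

## 2 Related Work

**Domination with local information.** Guha and Khuller [1998] approximate connected domination within $O(\log\Delta)$, where $\Delta$ is the maximum degree, using two hops of information. Borgs et al. [2012] obtain a logarithmic ratio for domination with one hop by adding a random neighbor after each greedy step. They also show that slightly less information forces a linear ratio. Their result is the one-hop precursor of our threshold at $d=l$. Khuller and Yang [2016] improve the constants, and Singla et al. [2015] use the first two algorithms for exploration.

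These results concern domination at distance one. Running them on the $l$-th power of the network requires $d\ge 2l-1$ and spends up to $l$ nodes per selection.

**Online covering.** The online set cover method of Alon et al. [2009] gives our upper bound with an extra factor $\log n$, as we verify in Appendix A. Gupta, Kehne and Levin [2021] avoid the second logarithm when elements arrive in random order, by showing that each step either learns or covers. We borrow this principle and their portfolio of candidate solutions, and we weight the candidates as in Littlestone and Warmuth [1994]. Our setting adds two difficulties: only nodes on the current frontier can be sampled, and a candidate solution may not yet be reachable.

**Search and exploration.** Growing a connected set until it meets a target is the *expanding search* of Alpern and Lidbetter [2013]. Fleischer et al. [2008] and Bouchard, Labourel and Pelc [2025] compare walking searchers with and without a map, under different objectives. When every node must be visited, Baligács, Coester and Zbysiński [2026] show that a map saves only a constant factor, even in weighted graphs. Our lower bounds show that it can save a polynomial factor when nodes need only be seen from a distance.

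## 3 Problem Statement

**The network.** A network is a connected undirected graph $G=(V,E)$ with an initial node $v^o$. Its nodes have distinct identifiers in $[n]=\{1,\dots,n\}$, where $n\ge2$. We write $\mathcal N(S,r)$ for the set of nodes within distance $r$ of $S$.

**Tasks.** A task is a utility function $f:2^V\to\mathbb R$ with a quota $Q\le f(V)$. A policy starts from $S=\{v^o\}$ and adds one neighbor of $S$ at a time until $f(S)\ge Q$. Its cost is the expected final size of $S$.

The *single-expert task* at a node $t$ has $f_t(S)=\mathbf 1[t\in S]$ and $Q=1$. This function is monotone and submodular, and all our lower bounds use such tasks.

**Local visibility.** Fix integers $l\ge1$ and $d\ge0$. A policy sees the identifiers in $\mathcal N(S,l)$ and can evaluate $f$ on subsets of this set. It also sees the neighbor list of every node in $\mathcal N(S,d)$, and we call these nodes *mapped*.

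The *frontier* is the set of nodes at distance exactly $d+1$ from $S$. The policy knows the frontier, which is empty exactly when the whole network is mapped. To *visit* a mapped or frontier node is to add a shortest path from $S$ to it. A visit adds at most $d+1$ nodes.

**Optimization problem.** A *local* policy initially knows only $n$, $l$ and $d$. An *informed* policy also knows $G$. Both may randomize, and we impose no computational limit unless stated. The network and the task are fixed before any coins are tossed. Define

$$\sigma(G)=\min_{\pi\ \text{informed}}\ \max_{t\in V}\ \mathrm{cost}(\pi,G,f_t),\qquad 
\rho(l,d,n)=\min_{\pi\ \text{local}}\ \max_{G,\,t}\ \frac{\mathrm{cost}(\pi,G,f_t)}{\sigma(G)} .$$

The quantity $\rho$ is the price of local visibility. The benchmark $\sigma$ does not depend on $d$, so $\rho$ is nonincreasing in $d$. Also,

$$1+\max_t \mathrm{dist}(v^o,t)\ \le\ \sigma(G)\ \le\ \min\{n,\ \gamma_G^c+2\}.$$

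## 4 Our Algorithm MapExp

In this section $d\ge l$. Put

$$g=d-l+1,\qquad h=\lceil g/2\rceil,\qquad r=l+h-1,\qquad \Lambda=\log_2(2n).$$

Since $2h\le g+1$, we have $r+h-1\le d$.

### 4.1 Overview of the basic approach

**Mapping is enough.** Once the network is mapped, a local policy can simulate any informed policy from the beginning. The two selected sets both contain $v^o$, so their union is connected. It therefore suffices to map the network at a cost comparable to $\sigma$.

**Using the margin.** An optimal informed policy yields a random walk of length $O(\sigma)$ that passes within $l$ of any given node with probability at least $3/4$. Keeping every $h$-th node leaves $O(\sigma/g)$ waypoints, which do the same within distance $r$. This uses half of the margin. The other half ensures progress: bringing the entire frontier within distance $r$ of $S$ extends the mapped region by $h$ hops.

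### 4.2 Learning or covering

Visiting a frontier node $u$ reveals which nodes lie within distance $r$ of it. We use this to score candidate waypoint sequences. If most candidates pass near most of the frontier, following a random candidate covers much of it. Otherwise, a random frontier node is likely to discredit most candidates.

The obstacle is that the good sequence may enter and leave the mapped region many times. Each known piece can cost $d$ to reach, and it may be needed again whenever the frontier moves. The analysis shows that pieces merge and become irrelevant quickly enough for their total cost, over all positions of the frontier, to be $O(d\sigma/g)$.

### 4.3 Algorithm MapExp

A *route* is any sequence of between $1$ and $8n$ identifiers. The algorithm runs in phases, each consisting of rounds. Let $A_0$ be the mapped set at the start of the current phase. The algorithm keeps a real number $m\ge1$. The following notions refer to the state at the start of a round.

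- An entry of a route is *live* if it is a mapped node within distance $r$ of $V\setminus A_0$.
- The *fee* of a route is the least number of mapped nodes whose addition makes $S$ a connected set containing all its live entries. To *buy* the route is to add such a set.
- A route *claims* a node $u$ if its fee is at most $md$ and it has a live entry within distance $r$ of $u$.

**Algorithm 1: MapExp**

1. Set $S=\{v^o\}$. Give each route of length $j$ the weight $(2n)^{-j}$.
2. While the frontier is nonempty, start a phase. Set $A_0=\mathcal N(S,d)$ and $m=1$, and let $U$ be the frontier. Repeat the following round until $U$ is empty.
   - (a) Draw $u$ uniformly from $U$.
   - (b) With probability $1/m$, draw a route in proportion to the weights, and buy it if its fee is at most $md$.
   - (c) Visit $u$.
   - (d) If the routes that claimed $u$ hold less than half of the total weight, halve the weight of every other route and add $1/\Lambda$ to $m$. Call this a *learning round*.
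   - (e) Remove from $U$ every node within distance $r$ of $S$.

Every step uses only visible information. A shortest path from a node of $A_0$ to $V\setminus A_0$ uses only edges incident with $A_0$, so live entries and fees are known. After step (c), the set $\mathcal N(u,r)$ is known, so the algorithm can tell which routes claimed $u$.

## 5 Performance Analysis

We state the upper bounds first and then the lower bounds. Complete proofs are in the appendices. All implied constants are absolute.

### 5.1 Upper bounds

**Theorem 1.** *Let $d\ge l$. On every network $G$, MapExp maps all nodes with*

$$\mathbb E|S|=O\Big(\frac{d}{d-l+1}\,\sigma(G)\log n\Big).$$

*A polynomial-time local algorithm achieves the same bound with $\log^2 n$ in place of $\log n$.*

By the simulation in Section 4.1, a local policy can match an informed policy on *every* task up to this additive term. For any class of tasks that includes the single-expert tasks, the worst-case cost of an informed policy is at least $\sigma(G)$. So the additive bound is also a multiplicative bound for that class, on each network separately.

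With twice the visibility, no learning is needed.

**Theorem 2.** *Let $d\ge2l$. Repeatedly visiting an arbitrary frontier node maps every network $G$ with*

$$|S|\le 1+\frac{11(d+1)}{d-2l+1}\,\sigma(G).$$

The proof is a standard packing argument.

### 5.2 Lower bounds

The next theorem shows that the two factors in Theorem 1 are needed simultaneously.

**Theorem 3.** *If $1\le g=d-l+1\le l/10$ and $n\ge l^{30}$, then $\rho(l,d,n)=\Omega\big(\frac lg\log n\big)$.*

The construction has many useful vantage points, which appear to be about $l$ hops apart. A few of them are secretly within $O(g)$ hops of a common hub. An informed policy moves cheaply among those few, while a local policy can locate them only by eliminating most of the others.

The proof also applies to the classical problem of building a small connected set $S\ni v^o$ with $\mathcal N(S,l)=V$. With $d=l$ and $n=l^{30}$, every local algorithm has competitive ratio $\Omega(n^{1/30})$.

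**Theorem 4.** *If $d<2l$ and $n\ge2^{72l}$, then $\rho(l,d,n)=\Omega(\log n)$.*

Here the network is a critical branching process with hidden branches. A searcher who overlooks even a polynomially small fraction of the hiding places explores a subcritical process, which dies out too early.

**Theorem 5.** *If $d<l$, then $\rho(l,d,n)=\Omega\big(n/(d+1)^2\big)$.*

Together these give our main result.

**Corollary 6.** *For $l\le d<2l$ and $n\ge 2^{72l}$,*

$$\rho(l,d,n)=\Theta\Big(\frac{l}{d-l+1}\log n\Big).$$

*When $d-l+1\le l/10$, the condition $n\ge l^{30}$ suffices. For fixed $l$ and $d$, the price is $\Theta(n)$ if $d<l$, is $\Theta(\log n)$ if $l\le d<2l$, and is $\Theta(1)$ if $d\ge2l$.*

*Proof.* The upper bounds follow from Theorems 1 and 2 by simulation, and from $\rho\le n$. In the middle regime, apply Theorem 3 if $g\le l/10$. Otherwise $l/g<10$, and Theorem 4 suffices. The remaining lower bounds are Theorem 5 and $\rho\ge1$. ∎

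## 6 Conclusions and Future Work

For every pair of visibility radii, we determined how the cost of lacking a map grows with the size of the network. For $l\le d<2l$ we also determined its dependence on both radii up to a constant factor.

Two questions remain. MapExp takes exponential time, and our polynomial-time algorithm loses a further logarithm that may be avoidable. We have also not determined the exact dependence on the radii when $d<l$ or when $d$ is just above $2l$.

## A Proof of Theorem 1

Assume that the initial frontier is nonempty, since otherwise there is nothing to do. Then $\sigma>d\ge h$. Put $k=\lceil 8\sigma/h\rceil$, so that $k\le 9\sigma/h$ and $k\le 8n$.

**Extracting a random route.** The *blank run* of a policy is its run when every evaluation of $f$ returns zero. It agrees with the run on $f_t$ as long as $t\notin\mathcal N(S,l)$.

Follow the blank run of an optimal informed policy until $|S|=\lfloor4\sigma\rfloor$ or $\mathcal N(S,l)=V$. Call the resulting random set $S^*$. If $u\notin\mathcal N(S^*,l)$, then the run on $f_u$ selects more than $4\sigma$ nodes. By Markov's inequality,

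$$\Pr[u\in\mathcal N(S^*,l)]\ge3/4\quad\text{for every }u\in V. \tag{1}$$

A walk around a spanning tree of $S^*$ has at most $8\sigma$ nodes. Keep every $h$-th node, starting with the first, and pad by repeating the last. This gives a random route $Z=(z_1,\dots,z_k)$ with

$$\mathrm{dist}(z_{i-1},z_i)\le h,\qquad \Pr[\mathrm{dist}(u,Z)\le r]\ge 3/4\quad\text{for every }u\in V. \tag{2}$$

**Progress of a phase.** At the end of a phase, every node of its initial frontier is within $r$ of $S$. A node of $\mathcal N(A_0,h)\setminus A_0$ is within $h-1$ of that frontier. Since $r+h-1\le d$,

$$\mathcal N(A_0,h)\text{ is mapped at the end of the phase.} \tag{3}$$

Hence $\mathcal N(v^o,d+jh)$ is mapped after $j$ phases. Every node is within $\sigma$ of $v^o$, so the number of phases is $P\le\sigma/h\le k$. Each phase is finite, because each round removes $u$ from $U$.

**Bounding the fees.** Fix an execution of MapExp and an outcome of $Z$. Let $d\beta_\tau$ be the largest fee of $Z$ in a round of phase $\tau$. We claim that

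$$\sum_\tau\beta_\tau\le10k. \tag{4}$$

Call an entry $z_i$ *fresh* if it is mapped but $\mathcal N(z_i,h)\not\subseteq A_0$. If $z_i$ is mapped during phase $\tau$, then by (3) it is not fresh from phase $\tau+2$ onward. So each entry is fresh in at most two phases.

Let $b=\lceil d/h\rceil\le k$. Cut $Z$ into at most $2k/b$ blocks of at most $b$ consecutive entries. Suppose a block first has a live entry $z$ in phase $\tau$. By (3), in phase $\tau+2b$ and all later phases,

$$A_0\supseteq\mathcal N(z,(2b-1)h).$$

Every entry of the block is within $(b-1)h$ of $z$, and $r\le bh$. So from then on none of its entries is live. Each block therefore has a live entry in at most $2b$ phases.

In a given round, we can connect all mapped entries of a block to $S$ by treating them in order.

- If $z_i$ is first in the block or is fresh, use a shortest path from $S$. It adds at most $d$ nodes, all mapped.
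- Otherwise $\mathcal N(z_i,h)\subseteq A_0$. Then $z_{i-1}$ is mapped and already connected. A shortest path from it to $z_i$ adds at most $h$ nodes, all mapped.

Since $(b-1)h\le d$, the block costs at most $2d$, plus $d$ for each fresh entry. Only blocks with a live entry need to be connected. Thus $\sum_\tau\beta_\tau\le 2\cdot(2k/b)\cdot2b+2k=10k$, which proves (4).

**Bounding the learning rounds.** Keep the execution fixed, and let $L$ be its number of learning rounds. The total weight starts at most $1$, and each learning round multiplies it by at most $3/4$. If the weight of $Z$ is halved $H(Z)$ times, then $(2n)^{-k}2^{-H(Z)}\le(3/4)^L$. Therefore

$$H(Z)\ge 0.4L-k\Lambda. \tag{5}$$

When $Z$ fails to claim the node $u$ of a learning round, one of three cases holds.

1. No entry of $Z$ is within $r$ of $u$. By (2), the average over $Z$ of the number of such rounds is at most $L/4$.
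2. Some entry within $r$ of $u$ is unmapped. Visiting $u$ maps it, so this happens at most $k$ times.
3. Some entry within $r$ of $u$ is mapped. It is live because $u\notin A_0$, so the fee must exceed $md$. Hence $m<\beta_\tau$. After $j$ learning rounds in the phase, $m=1+j/\Lambda$. As $\Lambda\ge1$, this case occurs at most $\Lambda\beta_\tau$ times in phase $\tau$.

Average (5) over $Z$ and apply (4):

$$0.4L-k\Lambda\le L/4+k+10k\Lambda .$$

It follows that $L\le80k\Lambda$ in every execution.

**Bounding all rounds.** Let $\psi(U)=\log_2(2|U|)$ for nonempty $U$, and let $\psi(\emptyset)=0$. If a round shrinks $U$ to $U'$, then $\psi$ drops by at least $1-|U'|/|U|$. Call a node *popular* if the routes claiming it hold at least half of the weight.

Condition on the state at the start of a round. Step (b) brings each popular node within $r$ of $S$ with probability at least $1/(2m)$. So if at least half of $U$ is popular, the expected drop in $\psi$ is at least $1/(4m)$. Otherwise, the round is a learning round with probability at least $1/2$. In both cases,

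$$\mathbb E\big[\,4m\,(\psi(U)-\psi(U'))+2\cdot\mathbf 1[\text{learning round}]\,\big]\ge1. \tag{6}$$

In a phase with $L_\tau$ learning rounds, $m\le1+L_\tau/\Lambda$ throughout, and $\psi$ drops by at most $\Lambda$ in total. The terms $m(\psi(U)-\psi(U'))$ of that phase therefore sum to at most $\Lambda+L_\tau$. Summing (6) over all rounds gives

$$\mathbb E[\text{number of rounds}]\le\mathbb E[4P\Lambda+6L]\le484\,k\Lambda.$$

Conditional on its starting state, a round adds at most $md/m+(d+1)\le3d$ nodes in expectation. Hence $\mathbb E|S|=O(dk\Lambda)=O\big((d/g)\,\sigma\log n\big)$.

**The polynomial-time algorithm.** We adapt the method of Alon et al. [2009]. Give each identifier $c$ the weight $x(c)=1/(2n)$. While there is a frontier node $u$, visit it. If $x(\mathcal N(u,r))<1$, also visit each $c\in\mathcal N(u,r)$ independently with probability $\min\{1,4x(c)\ln n\}$, and then double all weights in $\mathcal N(u,r)$.

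A weight is doubled at most $\log_2(4n)$ times. By (2), each doubling step affects an entry of $Z$ with probability at least $3/4$ over $Z$. So there are at most $\frac43k\log_2(4n)$ doubling steps. Each makes at most $1+4\ln n$ visits in expectation.

For a fixed node $u$, let $X_u$ be the total increase of $x(\mathcal N(u,r))$ so far. Visiting any node of $\mathcal N(u,r)$ maps $u$, so $\mathbf 1[u\text{ unmapped}]\,n^{4X_u}$ is a nonnegative supermartingale. A step at $u$ without doubling requires $X_u\ge1/2$ while $u$ is unmapped, which has probability at most $n^{-2}$. The expected number of such steps is thus at most $1$. The total expected cost is $O(dk\log^2n)$. ∎

## B Proof of Theorem 2

Suppose the algorithm visits $p\ge1$ frontier nodes, so that $|S|\le1+p(d+1)$. These nodes and $v^o$ are pairwise at distance at least $d+1$.

By (1), some outcome of $S^*$ comes within $l$ of at least $3p/4$ of the visited nodes. For each of these, choose a node of $S^*$ within distance $l$. The chosen nodes and $v^o$ are pairwise at distance at least $d-2l+1$. A closed walk of length at most $8\sigma$ passes through all of them. Hence $\frac34p\,(d-2l+1)\le8\sigma$, and so $p\le11\sigma/(d-2l+1)$. ∎

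## C Proof of Theorem 3

We use the bound $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$. It holds for binomial variables, and for hypergeometric variables by Hoeffding [1963].

### C.1 Details of the construction

Put

$$\kappa=\lfloor l/g\rfloor,\quad M=\lfloor n^{1/3}\rfloor,\quad s=\lceil32\kappa\ln M\rceil,\quad p=\lfloor(\kappa\ln M)/8\rfloor,\quad B=\lfloor lp/4\rfloor .$$

Then $10\le\kappa\le l\le M^{1/10}$. In particular $M\ge10^{10}$ and $s\le M/2$.

**Relays and sockets.** Take $M$ *relays* and $M-s$ *sockets*. Declare some relay–socket pairs *linked*, so that:

- (L1) every socket is linked to at least $M/(2\kappa)$ relays;
- (L2) for any $p$ relays, at least $M^{3/4}/4$ sockets are linked to none of them.

To see that this is possible, link each pair independently with probability $1/\kappa$. Property (L1) fails with probability at most $Me^{-M/(8\kappa)}$. A socket avoids $p$ given relays with probability at least $e^{-2p/\kappa}\ge M^{-1/4}$. So (L2) fails with probability at most $M^pe^{-M^{3/4}/16}$. These two bounds sum to less than one.

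**The public graph $H$.** Join every linked pair by a new path of length $l-g$, called a *link*. From each relay, draw a new path of length $2g$, called its *stem*, and call the far end its *plug*. The graph built so far is the *core*. Plugs and sockets are *terminals*.

For each core node whose distance in the core from every terminal is at least $g$, add a new *access path* of length $l$ from $v^o$ to that node. Call the result $H$, and fix its identifiers. It has two properties.

- (H1) Every terminal is at distance at least $l+g=d+1$ from $v^o$, with equality for plugs.
- (H2) Distinct terminals are at distance more than $d$ in $H$.

Property (H1) is immediate. For (H2), a path through $v^o$ is too long by (H1). A path in the core must contain two links, or a link and a stem. Its length is at least $\min\{2l-2g,\ l+g\}=d+1$.

**The secret edges.** Match the sockets to distinct plugs uniformly at random, and add an edge for each matched pair. Join the $s$ unmatched plugs to a new node, the *hub*, which has a fixed identifier. Call these plugs and their relays *special*. The expert is the hub. The resulting network $G$ has at most $2M^2l^2+2\le M^3\le n$ nodes.

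### C.2 Proof

**The informed policy.** The special relays form a uniformly random set of size $s$. By (L1), each socket is linked to at least $s/(2\kappa)\ge16\ln M$ of them in expectation. So with probability at least $1-1/M$, every socket is linked to at least a $1/(4\kappa)$ fraction of the special relays. Call $G$ *good* in this case.

A node farther than $l$ from $v^o$ is either the hub or within $g-1$ of a terminal. It is therefore within $g$ of the hub or of a socket. In the latter case it is within $l$ of every relay linked to that socket.

In a good network, the informed policy first walks to the hub, adding $l+g+1$ nodes. Until the expert is visible, it repeatedly adds the stem of a uniformly random special relay, at a cost of at most $3g$ each time. This takes at most $4\kappa$ trials in expectation. It then walks to the expert. Wherever the expert is, this shows

$$\sigma(G)\le1+(l+g+1)+12\kappa g+l\le15l. \tag{7}$$

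**What a local policy learns.** Fix a local policy. Whenever a terminal comes within $H$-distance $d$ of $S$, we *probe* it, meaning that we expose its secret edge. We make probes one at a time.

Suppose no special plug has been probed, and consider a path in $G$ of length at most $d$ from $S$. Its first terminal, if there is one, has been probed. By (H2), the only other terminal it can contain is the partner of that one. So the hub is unmapped, and every secret edge at a mapped node has been exposed. The policy's view is thus determined by $H$ and the probe results.

Call a relay *opened* if it is within $H$-distance less than $2g$ of $S$. We claim that each selected node $x$ causes at most one plug probe and at most one socket probe, apart from probes of sockets linked to opened relays.

By (H1), paths through $v^o$ cause no probes. If $x$ is on an access path, every relevant path passes through its core endpoint $x'$. If $x$ is in the core, put $x'=x$. When $x'$ is a terminal, (H2) shows that no other terminal is probed.

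Otherwise $x'$ lies in the star formed by the stem and links of one relay $c$. By (H2), only endpoints of this star can be probed. These are the plug of $c$, the socket on the link containing $x'$ if there is one, and sockets reached by passing through $c$ and along a whole link. The last kind requires $\mathrm{dist}_H(x,c)\le d-(l-g)=2g-1$, so $c$ is opened. This proves the claim.

**Opening relays is expensive.** Measure distances in $G$ with the hub removed. A path between two relays contains a link or passes through $v^o$, so distinct relays are at least $l-g$ apart. Each relay is at distance $l$ from $v^o$.

For every opened relay, choose a node of $S$ at distance less than $2g$ from it. The chosen nodes are more than $l-5g\ge l/2$ from one another and from $v^o$. The balls of radius $\lfloor l/4\rfloor$ around them are disjoint. Since $S$ is connected and contains $v^o$, each ball contains at least $l/4$ nodes of $S$. So while $|S|\le B$ and the hub is unselected, at most $4B/l\le p$ relays are opened.

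**The hub stays hidden.** While $|S|\le B$ and no special plug has been probed, (L2) leaves at least

$$M^{3/4}/4-2B\ge M^{3/4}/8$$

sockets with unexposed edges. At least as many plugs have unexposed edges. Conditional on the history, the special plugs are a uniformly random $s$-subset of these plugs. There are at most $B$ plug probes. Hence the probability of probing a special plug while $|S|\le B$ is at most

$$8sB/M^{3/4}\le9M^{-9/20}\ln^2M<1/4 .$$

With probability at least $1/2$, then, $G$ is good and the policy selects more than $B$ nodes before the hub is mapped. Some good network therefore forces expected cost at least $B/2$. By (7),

$$\rho\ge \frac{B}{30l}=\Omega(\kappa\log M)=\Omega\Big(\frac lg\log n\Big).$$

For the remark after the theorem, take a good network. A shortest path to the hub together with all special stems is a connected set within $l$ of every node. Its size is $O(l+gs)=O(l\log M)$. Any set within $l$ of every node maps the hub, so the competitive ratio is $\Omega\big(B/(l\log M)\big)=\Omega(l/g)$. ∎

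## D Proof of Theorem 4

By monotonicity we may assume $d=2l-1$.

### D.1 Details of the construction

Put

$$R=4\Big\lfloor\frac{\log_2n}{24}\Big\rfloor\ge12l,\qquad K=4^R,\qquad\delta=2^{-R/2},\qquad B=\lfloor RlK/40\rfloor .$$

**Cells.** A *cell* contains $R$ disjoint paths called *rails*. Rail $i$ has nodes $c(i,1),\dots,c(i,l)$. The *entry* of the cell is $c(1,1)$.

For each position $p\in[l]$ and each $I\subseteq[R]$ of size $R/2$, add a *gadget*. Its nodes are the placements $\varphi$ of $l$ identical tokens in the bins $I\cup\{0\}$. Two placements are adjacent if they differ by moving one token. For $i\in I$, the placement with all tokens in bin $i$ is identified with $c(i,p)$ and is called a *corner*. The placement with all tokens in bin $0$ is the gadget's *door*. Parallel edges, which arise only when $l=1$, are merged.

A gadget has diameter $l$. Within it, the distance from $\varphi$ to corner $i$ is $l-\varphi_i$. Each cell has $D=l\binom R{R/2}$ doors.

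**The tree of cells.** Start with one cell, whose entry is $v^o$. Independently give each door a $\mathrm{Poisson}(1/D)$ number of child cells, and continue recursively. Join each child's entry to its parent door by a *corridor*, a path of length $l$. The interior of the corridor counts as part of the child.

The cells form a branching process with $\mathrm{Poisson}(1)$ offspring. By the total progeny formula [Dwass, 1969] and Stirling's bound,

$$\Pr[\text{exactly }K\text{ cells}]=\frac{e^{-K}K^{K-1}}{K!}\ge\frac1{eK^{3/2}}. \tag{8}$$

The hard distribution is this network conditioned on having $K$ cells, with uniformly random distinct identifiers. The expert is the entry of a uniformly random cell. A cell has at most $2l\cdot2^R\cdot2^{l+R/2}\le2^{4R}$ nodes, so the network has at most $2^{6R}\le n$ nodes.

### D.2 Proof

**The informed policy.** Every door is within $3l$ of its cell's entry. So at most $4lK$ nodes suffice to connect all entries and corridors. The informed policy selects these first.

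It then makes sweeps until the expert is visible. A sweep adds one uniformly random rail in every cell, together with a path to it from the entry, and costs at most $2lK$. Every node outside the corridors lies in a gadget, so it is within $l$ of at least half of its cell's rails. At most two sweeps are therefore needed in expectation. Including the final walk, $\sigma(G)\le9lK$.

**Testing rail nodes.** Let $T(x)$ be the set of rail nodes at distance less than $l$ from $x$. A rail node is *tested* if it lies in $T(x)$ for some $x\in S$.

A path between distinct rail nodes that uses no rail edge has length at least $l$. Indeed, it must cross a corridor, or cross a gadget from a corner to another corner or to the door. Hence a node $\varphi$ of gadget $(p,I)$ has

$$T(\varphi)=\{c(i,p'):\ i\in I,\ |p-p'|<\varphi_i\}.$$

Similarly, a corridor node $x$ at distance $j$ from the child's entry has $T(x)=\{c(1,p'):p'-1<l-j\}$ in the child.

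Moving along a gadget edge adds at most two nodes to $T$. A corridor edge adds at most one, and a rail edge adds none. Since $|T(v^o)|=l$, while $|S|\le B$ we have

$$\text{number of tested nodes}\le l+2B\le RlK/16. \tag{9}$$

Moreover, *every mapped door has a tested corner*. This is clear if $S$ contains a corner of its gadget. Otherwise those corners separate the door from $S$. A path of length at most $2l-1$ from $S$ to the door has at least $l$ edges after its last corner, so that corner is tested.

**Exposing the tree.** First consider the unconditioned network, and follow the blank run of a local policy. Initially only the root cell is *discovered*. Whenever a door of a discovered cell has a tested corner, *open* it and declare its children discovered. Open doors one at a time.

Stop with *success* as soon as at least $K/2$ cells are discovered. Otherwise stop when $|S|=B$ or $\mathcal N(S,l)=V$, after opening all doors that are due. Before success, assign identifiers to newly discovered nodes uniformly without replacement.

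Every mapped door is opened, so the exposed information determines the policy's view. The numbers of children at successively opened doors are independent $\mathrm{Poisson}(1/D)$ variables. Conditional on $K$ cells in total, this procedure has the law of the stopped blank run on the hard distribution.

**Success is unlikely.** A *column* is a cell together with a position $p$. It has $R$ rail nodes and $D/l$ doors. If $a\le R/4$ of its rail nodes are tested, the fraction of its doors with no tested corner is

$$\prod_{j=0}^{a-1}\frac{R/2-j}{R-j}\ge4^{-R/4}=\delta .$$

By (9), at most $lK/4$ columns have more than $R/4$ tested nodes. At the moment of success, all opened doors lie in the fewer than $K/2$ cells discovered before the last opening. The number of opened doors is therefore at most

$$\frac Dl\Big((1-\delta)\frac{lK}2+\delta\,\frac{lK}4\Big)=D\mu,\qquad\text{where }\mu=\frac K2-\frac{\delta K}4 .$$

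These doors must have at least $K/2-1$ children in total. So the probability of success is at most $\Pr[X\ge K/2-1]$ for $X\sim\mathrm{Poisson}(\mu)$. Apply the tail bound $\Pr[X\ge\mu+y]\le\exp\big(-y^2/(2(\mu+y))\big)$ with $y=\delta K/4-1\ge\delta K/8$. This gives

$$\Pr[\text{success}]\le e^{-\delta^2K/64}=e^{-2^R/64}.$$

By (8) and $R\ge12$,

$$\Pr[\text{success}\mid K\text{ cells}]\le e\cdot8^R\,e^{-2^R/64}\le1/4 .$$

**Conclusion.** In the hard distribution, suppose the blank run does not succeed. Then the expert lies in an undiscovered cell with probability at least $1/2$. In that event the actual run agrees with the blank run and selects at least $B$ nodes. The expected cost is thus at least $3B/8$, and

$$\rho\ge\frac{3B}{72\,lK}=\Omega(R)=\Omega(\log n).\qquad∎$$

## E Proof of Theorem 5

The construction is in the spirit of the broken paths of Borgs et al. [2012]. Since $\rho\ge1$, we may assume $n\ge d+3$. Attach $q=\lfloor(n-2)/(d+1)\rfloor$ paths of length $d+1$ to $v^o$. Extend a uniformly random one of them by one extra node, and make that node the expert. All identifiers are fixed in advance.

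Since $d+1\le l$, the value of every node except possibly the extra one is visible at the start. Wherever the expert is, an informed policy can therefore identify it at once, and $\sigma(G)\le d+3$.

Until a local policy selects a node on the extended path, its view is the same whichever untouched path is extended. It therefore touches at least $q/2$ paths in expectation. Hence $\rho\ge q/(2d+6)=\Omega\big(n/(d+1)^2\big)$. ∎
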